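# Cross-validation with B splits has B degrees of freedom: the exact recovery threshold of wrapper variable selection

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Model selection consistency; Monte Carlo cross-validation; Student's t-test; wrapper forward search.

*MSC 2020:* Primary 62J05; secondary 62F07

**Abstract:** Wrapper forward search selects variables by comparing cross-validated errors. In linear regression, the known conditions for its consistency allow only $p=o(n^{1/4})$ covariates. We show that the limiting resource is the number $B$ of data splits. For any design and any $B$ splits, the cross-validated decision to add a variable is never more powerful than Student's t-test with $B$ degrees of freedom. For independent Gaussian covariates and $B\to\infty$, we find the smallest signal that a $B$-split wrapper can recover, including the constant. Random splits attain this threshold, and no other arrangement of the splits improves on it. It equals the information-theoretic threshold if and only if $B/\log p\to\infty$. For fixed $B$ and fixed sparsity, the dimension limit is exactly $p=o(n^{B/4})$.

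## 1. INTRODUCTION

Consider $n$ independent observations from the model

$$Y_i=\mathbf X_i^T\beta+\epsilon_i ,$$

with $\beta\in\mathbb R^p$ and noise variance $\sigma^2$. We wish to recover the support $J_*=\{j:\beta_j\neq0\}$, which has at most $k$ elements.

Wrapper forward search (WrapperFS; Kohavi and John, 1997) repeatedly adds the variable that most reduces the cross-validation (CV) error, and stops when no variable reduces it. Wieczorek and Lei (2022) gave the first consistency theorem for this method. With $n_c$ training and $n_v$ validation observations, they require $p^2\ll\min\{n_c,n_v/n_c\}$, and hence $p=o(n^{1/4})$. They also show that $p^2\ll n_c$ is necessary for a single split. This leaves open whether CV alone, with no penalty or preliminary screening, can select variables in high dimensions, and what it costs in signal strength and computation.

Our first result is a finite-sample inequality. Regard the CV comparison of two models that differ by one variable as a hypothesis test. With $B$ splits, this test is no more powerful than the t-test with $B$ degrees of freedom at the same level, however large $n$ is.

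Our main result is the corresponding threshold for exact recovery. Take independent Gaussian covariates, let $B\to\infty$, and suppose for now that $k$ is bounded. A wrapper with $B$ splits can recover $J_*$ when the smallest nonzero coefficient is above the level

$$\frac{n\beta_{min}^2}{\sigma^2}=B\,(p^{2/B}-1),$$

and cannot below it. The same expression is the critical value of $n/n_c$. Theorem 3.2 also gives the threshold for growing $k$. When $B/\log p\to\infty$, WrapperFS matches the best possible selection procedure to first order, even if $p$ is exponential in a power of $n$.

Our third result treats fixed $B$. For sufficiently strong signals, the exact condition is $p\,(n_c/n+k/n_c)^{B/2}\to0$.

Earlier consistency results do not identify the role of $B$. Shao (1993) proves consistency of Monte Carlo CV for fixed $p$, assuming $B\gg(n/n_c)^2$. Feng and Yu (2019) keep this assumption for a growing list of candidate models. For $p$ candidates, their conditions require $B\gg\log^2p$. Yang (2007) gives a two-model example in which multiple splitting leaves the conditions for consistency unchanged. In that example he shows that CV over all splits is a t-test, which is the closest precedent we know for our first result.

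Other work measures the effect of $B$ by the variance or mean squared error of the CV criterion (Arlot and Lerasle, 2016; Nachum et al., 2026; Zou et al., 2026). Selection among $p$ variables depends instead on events of probability about $1/p$. Our t distribution also differs from the one used to attach standard errors to CV scores (Nadeau and Bengio, 2003), since the wrapper computes no standard error.

**Notation and definitions.** $X_j$ is column $j$ of the design $\mathbf X$, and $\mathbf X_J$ contains the columns in $J$. We write $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ for the inner product and norm over the rows in $s$. Let $Z\sim N(0,1)$ and $S=(\chi^2_B/B)^{1/2}$ be independent, so that $t_B(\mu)=(Z+\mu)/S$ has a noncentral t distribution. Throughout,

$$\lambda=n/n_c,\qquad L=\log(np),\qquad \ell=\min\{B,\log p\}.$$

## 2. BACKGROUND

### 2.1. Splitting schemes

A *scheme* is a list of training sets $s_1,\dots,s_B$ of common size $n_c<n$, chosen independently of the data. The sets may overlap in any way. Let $v_b$ be the complement of $s_b$, and let $\hat\beta_{J,b}$ be the least squares fit of model $J$ on $s_b$. The CV error is

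$$CV(J)=\frac1{Bn_v}\sum_{b=1}^B\|Y-\mathbf X_J\hat\beta_{J,b}\|_{v_b}^2,$$

with $CV(J)=\infty$ if $|J|>n_c$.

Monte Carlo CV (MCCV) draws the $s_b$ independently and uniformly. Inverted $V$-fold CV trains on each of $V$ equal folds in turn, so that $B=\lambda=V$. Sample splitting and ordinary or repeated $V$-fold CV are also schemes.

### 2.2. The wrapper algorithm

WrapperFS starts from $J=\emptyset$. The gain from adding $j\notin J$ is

$$G(J,j)=n_v\{CV(J)-CV(J\cup j)\}.$$

If the largest gain is positive, the algorithm adds that variable and repeats. Otherwise it returns $\hat J=J$. Wieczorek and Lei go on to rerun ordinary forward selection for $|\hat J|$ steps. We study the wrapper's own output $\hat J$.

## 3. MAIN RESULTS

### 3.1. A finite-sample bound for one comparison

In this subsection the design is arbitrary and fixed. The training and validation sets may have any sizes, and the splits may have unequal weights. We require only that $\mathbf X_{J\cup j}$ have full column rank on each training set.

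**Theorem 3.1.** *Let $Y=\mathbf X_J\theta+\gamma X_j+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$. Put $\mu=\gamma\|x_0\|/\sigma$, where $x_0$ is the residual of $X_j$ on $\mathbf X_J$. Let $\pi(\mu)$ be the probability that CV with $B$ splits strictly prefers $J\cup j$ to $J$. If $\pi(0)\le\mathbb P(|t_B(0)|>t)$, then*

$$\pi(\mu)\le\mathbb P(|t_B(\mu)|>t)\qquad\text{for every }\mu .$$

All proofs are in the Appendix. The intuition is that CV must penalize the extra variable by a multiple of $\sigma^2$, and it estimates that penalty from only the $B$ trained slopes. If these slopes all happen to be small, a spurious variable can enter.

The bound is tight to within one degree of freedom. Take $J=\emptyset$, and let $X_j$ have the same norm on each of $V$ folds. By (A1), inverted $V$-fold CV adds $X_j$ exactly when the squared t statistic of the $V$ slopes exceeds $V+1$.

### 3.2. The exact recovery threshold

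Define

$$t_*^2=B(p^{2/B}-1),$$

$$\mu_*=\max\big\{z+t_*s:\ z\ge0,\ s\ge1,\ z^2+B(s^2-1-2\log s)\le2\log k\big\}.$$

To first order, $t_*$ is the Bonferroni critical value for $p$ tests with $B$ degrees of freedom. The quantity $\mu_*$ is the signal needed for $k$ such tests all to reject. Since $s^2-1-2\log s\ge(s-1)^2$,

$$t_*+\sqrt{2\log k}\ \le\ \mu_*\ \le\ t_*\Big(1+\sqrt{2\log(k)/B}\Big)+\sqrt{2\log k}.\tag{1}$$

Also $t_*^2\ge2\log p$. Thus $\mu_*\sim t_*$ when $\log k=o(\ell)$.

**Assumption 1.** *The rows of $\mathbf X$ are iid $N(0,\Sigma)$, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $\mathbf X$. We have $1\le k\le p/2$. The matrix $\Sigma$ has unit diagonal, and $(2k-1)\max_{j\ne l}|\Sigma_{jl}|\le\nu$ for a constant $\nu<1$.*

**Assumption 2.** *As $n\to\infty$, we have $p\to\infty$, $B\to\infty$, $B=o(\sqrt n)$, and $(k+L)^2\mu_*^4=o(n\ell)$.*

*Remark.* If $B$ is at least of order $\log p$, the last condition reads $(k+L)^2\log p=o(n)$. This is the condition $k^2\log p=o(n)$ that Wieczorek and Lei use for ordinary forward selection, together with $\log^3p=o(n)$.

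Let $\mathcal B(k,a)$ be the set of vectors with between $1$ and $k$ nonzero entries, each at least $a\sigma/\sqrt n$ in absolute value. A procedure is *consistent over $\mathcal B(k,a)$* if $\inf_{\beta\in\mathcal B(k,a)}\mathbb P(\hat J=J_*)\to1$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $\Sigma=I$, and fix $\eta\in(0,1)$.*

*(a) Use MCCV with $(1+\eta)t_*^2\le\lambda=O(t_*^2)$. Then WrapperFS is consistent over $\mathcal B(k,a)$ whenever*

$$a\ge(1+\eta)\,\mu_*\sqrt\lambda/t_* .\tag{2}$$

*(b) If $a\le(1-\eta)\mu_*$, then for every sequence of schemes with $B$ splits, whatever the training size,*

$$\limsup_{n\to\infty}\ \inf_{\beta\in\mathcal B(k,a)}\mathbb P(\hat J=J_*)<1 .$$

*(c) If $\lambda\le(1-\eta)t_*^2$, then $\limsup\mathbb P(\hat J=J_*)<1$ for every sequence of schemes with $B$ splits and every $k$-sparse $\beta$.*

*Part (a) holds for every $\Sigma$ in Assumption 1 if the factor $1+\eta$ in (2) is replaced by a constant depending only on $\nu$.*

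Because $\eta$ is arbitrary, (a) and (b) identify $\mu_*$ as the exact threshold. The proofs of (b) and (c) show that, with nonvanishing probability, one addition to or deletion from $J_*$ lowers the CV error. These limits therefore also apply to exhaustive search, and to any search that ends at a local minimum of $CV$.

The benchmark for unrestricted procedures is

$$\mu_\infty=\sqrt{2\log p}+\sqrt{2\log k}.$$

No procedure is consistent over $\mathcal B(k,(1-\eta)\mu_\infty)$. This boundary is well known (see Genovese et al., 2012; Butucea et al., 2018; Ndaoud and Tsybakov, 2020). Appendix A.6 recalls the argument for our setting.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold with $\Sigma=I$. The threshold of WrapperFS satisfies $\mu_*/\mu_\infty\to1$ if and only if $B/\log p\to\infty$.*

Inverted $V$-fold CV ties $B$ to $\lambda$, which produces a critical number of folds.

**Corollary 3.2.** *Use inverted $V$-fold CV with $V/\log_2p\to\kappa\in(0,\infty)$. Let Assumptions 1 and 2 hold with $\Sigma=I$. If $\kappa>2$, WrapperFS is consistent over $\mathcal B(k,C\sqrt{\log p})$ for a constant $C=C(\kappa)$. If $\kappa<2$, it is inconsistent at every signal strength.*

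### 3.3. A fixed number of splits

**Theorem 3.3.** *Fix $B$. Let Assumption 1 hold with $|J_*|=k$, and suppose $(k+L)^2=o(n_c)$. Put $\Delta=n_c/n+k/n_c$.*

*(a) If $p\Delta^{B/2}\to0$ and $n_c\beta_{min}^2/\{\sigma^2\log(2k)\}\to\infty$, then WrapperFS with MCCV satisfies $\mathbb P(\hat J=J_*)\to1$.*

*(b) If $\Sigma=I$ and $\mathbb P(\hat J=J_*)\to1$ for some sequence of schemes with $B$ splits, then $p\Delta^{B/2}\to0$.*

The best training size is $n_c\asymp\sqrt{nk}$, which is admissible when $k^3=o(n)$. The dimension limit is then

$$p=o\{(n/k)^{B/4}\}.$$

For bounded $k$, five splits already allow $p\gg n$.

Wieczorek and Lei assume $\max\{k/n_c,n_c/n_v\}\,kp^2\log p\to0$ for any fixed number of splits. For Gaussian data, Theorem 3.3 removes the factor $k\log p$ when $B=1$, and shows that the exponent of $p$ is $2/B$ in general. The term $k/n_c$ arises from what they call a training mistake: a spurious variable offsets the estimation error in the true coefficients.

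## 4. PRACTICAL CHOICE OF THE NUMBER OF SPLITS

Theorem 3.2 suggests taking $n/n_c$ slightly above $B(p^{2/B}-1)$. This choice is optimal to first order and requires no knowledge of $\sigma$, $k$ or $\beta$.

When $\log k=o(\ell)$, the ratio $2\log(p)/t_*^2$ measures efficiency. It is the sample size needed by the best procedure divided by the sample size needed by the wrapper. Table 1 evaluates these first-order formulas.

TABLE 1: Critical ratio and efficiency at $p=10^4$.

| $B$ | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| Critical $n/n_c$ | 194 | 53 | 30 | 22 | 20 |
| Efficiency | 0.09 | 0.35 | 0.61 | 0.83 | 0.91 |

The number of splits matters even for one prespecified candidate. Zhang's (1993) formula for CV over all splits gives an overfitting probability of $\mathbb P(\chi_1^2>11)\approx0.0009$ at $n/n_c=10$. This figure underlies Wieczorek and Lei's rule of thumb. For inverted 10-fold CV in the balanced example of Section 3.1, the exact probability is $\mathbb P(t_9(0)^2>11)\approx0.009$.

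## 5. DISCUSSION

CV without a penalty can select variables at the information-theoretic limit, and the loss from using fewer splits is that of a t-test with fewer degrees of freedom.

Theorem 3.1 holds for every design. The asymptotic results use Gaussian covariates and a common training size, and their sharp constants are proved only for $\Sigma=I$. Sharp constants for correlated designs, and for learners other than least squares, remain open.

## APPENDIX

We take $\sigma=1$ and write $m=n_c$ and $s_0=\{1,\dots,n\}$. Positive constants $c,C$ may change between lines. Asymptotic inequalities are asserted for all large $n$.

### A.1. Proof of Theorem 3.1

Fix $J$ and $j\notin J$. For $0\le b\le B$, let $\hat\theta_b$ and $\hat\alpha_b$ be the coefficients from regressing $Y$ and $X_j$ on $\mathbf X_J$ over $s_b$. Define

$$e_b=Y-\mathbf X_J\hat\theta_b,\qquad x_b=X_j-\mathbf X_J\hat\alpha_b,\qquad D_b=\|x_b\|_{s_b}^2,\qquad \hat\gamma_b=\langle x_b,e_b\rangle_{s_b}/D_b ,$$

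where $e_b,x_b\in\mathbb R^n$. Adding $j$ changes the residual to $e_b-\hat\gamma_bx_b$. The validation sum of squares of split $b$ therefore falls by

$$2\hat\gamma_b\langle x_b,e_b\rangle_{v_b}-\hat\gamma_b^2\|x_b\|_{v_b}^2.\tag{A1}$$

A weighted sum of these terms is a quadratic form $Q(Y)$. It is unchanged when a vector $\mathbf X_J\theta$ is added to $Y$, so $Q(Y)=Q(\epsilon+\gamma x_0)$. It vanishes on the subspace $\hat\gamma_1=\dots=\hat\gamma_B=0$, which has codimension at most $B$. Hence $Q$ has at most $B$ negative eigenvalues, and the theorem follows from the next lemma.

**Lemma A1.** *Let $Q$ be a quadratic form with at most $B$ negative eigenvalues, and let $\xi\sim N(0,I)$. If $\mathbb P(Q(\xi)>0)\le\mathbb P(|t_B(0)|>t)$, then $\mathbb P(Q(\xi+u)>0)\le\mathbb P(|t_B(\|u\|)|>t)$ for every $u$.*

*Proof.* Put $\mu=\|u\|$. We may assume that $Q$ has a positive eigenvalue. After rotating, rescaling and adding dummy coordinates,

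$$Q=\sum_ia_i\xi_i^2-\sum_{i=1}^Bd_i\xi_i'^2,\qquad 1=a_1\ge a_i\ge0,\quad d_i\ge0 .$$

*Step 1: concentrate the shift.* A noncentral square $(\xi_i+u_i)^2$ is distributed as $\xi_i^2+\Gamma_i$, where $\Gamma_i$ is an independent sum of Poisson$(u_i^2/2)$ many $\chi^2_2$ variables. Give every $\Gamma_i$, including those of the primed coordinates, the coefficient $1$. This can only increase $Q$, and the Poisson means add to $\mu^2/2$. Thus

$$\mathbb P(Q(\xi+u)>0)\le\mathbb P(z^2+H>\Lambda S^2),\qquad z=Z+\mu,$$

with equality when $u=0$. Here $H=\sum_{i\ge2}a_i\xi_i^2$, $S^2=\|\xi'\|^2/B$, and $\Lambda=\sum_id_i\xi_i'^2/S^2$. Since $\Lambda$ depends only on the direction of $\xi'$, the variables $z,H,\Lambda,S$ are independent.

*Step 2: remove $H$.* Condition on $(H,\Lambda)$. Choose $\Lambda'\le\Lambda$ so that the test $z^2>\Lambda'S^2$ has the same level as the test $z^2+H>\Lambda S^2$. If $H=0$ or $\Lambda=0$, the tests coincide.

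Otherwise, let $F$ be the distribution function of $S^2$, and put

$$\phi(z)=F\{(z^2+H)/\Lambda\}-F(z^2/\Lambda').$$

This even function has mean zero at $\mu=0$. It changes sign once, from positive to negative, at some $|z|=z_0$. The likelihood ratio of $|z|$ is $e^{-\mu^2/2}\cosh(\mu z)$, so

$$\mathbb E_\mu\phi=e^{-\mu^2/2}\,\mathbb E_0\big[\phi(z)\{\cosh(\mu z)-\cosh(\mu z_0)\}\big]\le0 .$$

The test $z^2>\Lambda'S^2$ is therefore at least as powerful.

*Step 3: remove the randomization.* Unconditionally, this is a randomized test based on $z^2/S^2$. The noncentral $F(1,B)$ density has an increasing ratio to the central one. By the Neyman–Pearson lemma, the test $z^2/S^2>t^2$ is at least as powerful. ∎

### A.2. Tail estimates

For $x\ge0$ and fixed $\eta>0$,

$$c_\eta e^{-(1+\eta)x/2}\le\mathbb P(Z^2>x)\le e^{-x/2}.\tag{A2}$$

The upper bound also holds for $x<0$. Define

$$f(u)=-\log\mathbb Ee^{-ut_*^2S^2/2}=\tfrac B2\log(1+ut_*^2/B).$$

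Then $f(1)=\log p$, and $f'(u)=\{2(t_*^{-2}+u/B)\}^{-1}\ge\ell/5$ on $[0,2]$. Hence, for $0\le u\le1$,

$$f(1+u)\ge\log p+u\ell/5,\qquad f(1-u)\le\log p-u\ell/5.\tag{A3}$$

**Lemma A2.** *Suppose $\ell\to\infty$, and fix $\eta\in(0,1/2)$. Then:*

*(i) $\mathbb P(|t_B(0)|>(1-\eta)t_*)\ge c_\eta e^{\eta\ell/5}/p$.*

*(ii) $k\,\mathbb P(|Z|+t_*S>(1+\eta)\mu_*)\to0$.*

*(iii) $\mathbb P(|t_B(\mu)|\le(1-\eta)t_*)\ge c_\eta/k$ for $0\le\mu\le(1-2\eta)\mu_*$.*

*Proof.* (i) By (A2), the probability is at least $c_\eta e^{-f(1-\eta)}$. Apply (A3).

(ii) Put $I(s)=\frac B2(s^2-1-2\log s)$ and

$$\Psi(x)=\min\{z^2/2+I(s):\ z\ge0,\ s\ge1,\ z+t_*s\ge x\}.$$

The function $\Psi$ is convex, with $\Psi(t_*)=0$ and $\Psi(\mu_*)=\log k$. By Cauchy–Schwarz, $\Psi(t_*+u)\ge u^2/\{2(1+t_*^2/B)\}$ for $u\ge0$. With $h=\eta\mu_*/3$, convexity gives

$$\Psi(\mu_*+2h)\ge\Psi(\mu_*)+\Psi(t_*+2h)\ge\log k+c\eta^2\ell .$$

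If $|Z|+t_*S>\mu_*+3h$, then for some integer $0\le i\le\lceil3/\eta\rceil+2$ we have $|Z|\ge ih$ and $t_*S\ge\mu_*+2h-ih$. The Chernoff bound gives $\mathbb P(S\ge s)\le e^{-I(s)}$ for $s\ge1$. With (A2), each of these finitely many events has probability at most $e^{-\Psi(\mu_*+2h)}=o(1/k)$.

(iii) Let $(z,s)$ attain $\mu_*$. We first claim that $\mathbb P(S\ge(1-\eta)s)\ge c_\eta e^{-I(s)}$. If $(1-\eta/2)s\le1$, the probability tends to one. Otherwise, integrate the density of $S$ over $[(1-\eta/2)s,s]$. This density is $C_Bu^{-1}e^{-I(u)}$ with $C_B\sim\sqrt{B/\pi}$, which proves the claim.

On $\{S\ge(1-\eta)s\}$, it suffices that $|Z+\mu|\le x$, where $x=(1-2\eta)t_*s\ge1$. This holds if $-Z\in[u,u+1]$ with $u=(\mu-x)_+\le(1-2\eta)z$, an event of probability at least $c_\eta e^{-z^2/2}$. Multiply the two bounds and use $z^2/2+I(s)\le\log k$. ∎

### A.3. Linearizing the gain

From now on Assumption 1 holds and $v_b$ is the complement of $s_b$. On $\mathbb R^B$, write $\langle u,u'\rangle_B=B^{-1}\sum_{b=1}^Bu_bu_b'$, with norm $\|\cdot\|_B$. Put

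$$F_b=\|x_b\|^2+D_b,\qquad w_b=F_b^{1/2}\hat\gamma_b,\qquad y_b=F_b^{-1/2}\langle x_b,e_b\rangle .$$

Writing each validation sum as a full sum minus a training sum turns (A1) into $2w_by_b-w_b^2$. Thus

$$G(J,j)=\|y\|_B^2-\|w-y\|_B^2 .\tag{A4}$$

Let $\delta=C_0\sqrt{(k+L)/m}$. Let $\mathcal E$ be the event that, for every $j$ and every $0\le b\le B$, the sample second-moment matrix of $(\mathbf X_{J_*\cup j},\epsilon)$ over $s_b$ is within $\delta$ of its expectation in operator norm.

When $k+u\le m$, each such matrix has error at most $C\sqrt{(k+u)/m}$ with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1). Take $u=2L$ and $C_0$ large. A union bound gives $\mathbb P(\mathcal E)\to1$ whenever $\delta\to0$ and $B<n$.

Define

$$\tau=\delta\sqrt k+1/\lambda,\qquad r=\sqrt n\,\delta^2,\qquad T_{jb}=\sqrt n\,\langle X_j,\epsilon\rangle_{s_b}/|s_b| .$$

For $J\subseteq J_*$ and $j\notin J$, let $R=J_*\setminus J$ and $M=\sqrt n\max_{l\in R}|\beta_l|$, with $M=0$ if $R$ is empty. Write $\Sigma_{\cdot\cdot|J}$ for the covariance conditional on the variables in $J$. Put $\omega_j^2=\Sigma_{jj|J}$, $\alpha=\Sigma_{JJ}^{-1}\Sigma_{Jj}$, and

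$$g_j=\sqrt n\,\Sigma_{jR|J}\beta_R/\omega_j,\qquad T_b'=(T_{jb}-\alpha^TT_{Jb})/\omega_j .$$

We need some standard consequences of incoherence (compare Tropp, 2004; Herzet et al., 2013). Let $\rho=\max_{j\neq l}|\Sigma_{jl}|$. Principal submatrices of order at most $k+1$ have eigenvalues in $[1-\nu,2]$, and

$$\|\alpha\|_1\le|J|\rho/\{1-(|J|-1)\rho\}\le1 .$$

Conditioning on one more variable changes a correlation bound $x$ to at most $(x+x^2)/(1-x^2)=x/(1-x)$. So if $R\neq\emptyset$, the partial correlations given $J$ are bounded by $\rho'=\rho/(1-|J|\rho)$, and $(2|R|-1)\rho'\le\nu$.

Let $M'=\sqrt n\max_{l\in R}\omega_l|\beta_l|$. The maximizing $l$ has $|g_l|\ge M'\{1-(|R|-1)\rho'\}$, while $|g_h|\le M'|R|\rho'$ for $h\notin J_*$. Therefore

$$\max_{l\in R}|g_l|-\max_{h\notin J_*}|g_h|\ge(1-\nu)^{3/2}M,\qquad \max_{j\notin J}|g_j|\le2M.\tag{A5}$$

**Lemma A3.** *Suppose $\tau\to0$. On $\mathcal E$, uniformly in $J\subseteq J_*$, $j\notin J$ and $1\le b\le B$,*

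$$w_b=g_j+\{1+O(\tau)\}T_b'+O(\tau M+r),\qquad y_b=g_j+\{1+O(\tau)\}T_0'+O(\tau M+r).$$

*Proof.* Inverses and Schur complements are Lipschitz on uniformly well-conditioned matrices. Hence, for $0\le b\le B$, the sample conditional covariance $\hat\Sigma^b_{\cdot\cdot|J}$ and the vector $\hat\alpha_b$ are within $O(\delta)$ of their population values. Likewise, $\|T_{Jb}\|\le\sqrt n\delta$ and $\|\hat\theta_b-\hat\theta_0\|=O\{\delta(1+\|\beta_R\|)\}$. Since $\sqrt n\|\beta_R\|\le\sqrt kM$,

$$\frac{\sqrt nD_b\hat\gamma_b}{|s_b|}=\sqrt n\,\hat\Sigma^b_{jR|J}\beta_R+T_{jb}-\hat\alpha_b^TT_{Jb}=\omega_j(g_j+T_b')+O(\tau M+r).$$

The vectors $x_0$ and $e_0$ are orthogonal to $\mathbf X_J$, so

$$\langle x_b,e_b\rangle=D_0\hat\gamma_0+\langle\mathbf X_J(\hat\alpha_b-\hat\alpha_0),\mathbf X_J(\hat\theta_b-\hat\theta_0)\rangle=D_0\hat\gamma_0+O\{\sqrt n(\tau M+r)\}.$$

Similarly, $\|x_b\|^2=D_0+O(n\delta^2)$. Thus, for $b\ge1$,

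$$D_b=m\omega_j^2\{1+O(\delta)\},\qquad F_b=n\omega_j^2\{1+O(\tau)\}.\tag{A6}$$

Substitute these expressions into the definitions of $w_b$ and $y_b$. ∎

**Lemma A4.** *Suppose $\tau\to0$, and put $N=\max_j|T_{j0}|+\max_{l\in J_*}\|T_{l\cdot}\|_B+r$. There is a constant $C_\nu$ such that, on $\mathcal E\cap\{\sqrt n|\beta_{min}|\ge C_\nu N\}$, the first $|J_*|$ steps of WrapperFS select $J_*$.*

*Proof.* Let $J\subsetneq J_*$. For $l\in R$, Lemma A3 and $\|\alpha\|_1\le1$ give

$$\|y\|_B-\|w-y\|_B\ge|g_l|-C(\tau M+N).$$

For $h\notin J_*$, they give $\|y\|_B\le|g_h|+C(\tau M+N)$. Take $C_\nu$ large. By (A4) and (A5), some true variable has a positive gain that exceeds every spurious gain. ∎

To obtain sharp constants, put $\hat\sigma_b^2=\|\epsilon\|_{s_b}^2/|s_b|$ and

$$Z_j=T_{j0}/\hat\sigma_0,\qquad U_{jb}=T_{jb}-(\hat\sigma_b^2/\hat\sigma_0^2)T_{j0},\qquad S_j=\|U_j\|_B .$$

Let $\mathcal F$ be generated by $\epsilon$ and the splits. Given $\mathcal F$, the variable $Z_j$ is standard normal and is independent of the centered Gaussian vector $U_j$. Their conditional law does not depend on $j$. If $\Sigma=I$, these pairs are also conditionally independent across $j$.

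On $\mathcal E$ we have $\hat\sigma_b^2=1+O(\delta)$. So when $\Sigma=I$, Lemma A3 gives

$$\|y\|_B-\|w-y\|_B=|\sqrt n\beta_j+Z_j|-S_j+O\{\tau(M+|Z_j|+S_j)+r\}.\tag{A7}$$

By (A4), the left side has the sign of $G(J,j)$.

Finally, $r^2=O\{\lambda^2(k+L)^2/n\}$ and $k\delta^2=O\{\lambda(k+L)^2/n\}$. Under Assumption 2, it follows that

$$\lambda\to\infty\ \text{ and }\ \lambda=O(\mu_*^2)\quad\Longrightarrow\quad\tau\to0\ \text{ and }\ r=o(\sqrt\ell).\tag{A8}$$

### A.4. Proof of Theorem 3.2(a)

In all parts of the theorem we may assume $\eta\le1/4$. Put $\eta_1=\eta/100$. The conditions of (A8) hold here.

*The law of $S_j$ under MCCV.* Let $\phi_{bi}=1\{i\in s_b\}-1/\lambda$. Given $\mathcal F$, the vector $(T_{jb}-T_{j0})_{b\ge1}$ has covariance $\lambda K$, where

$$K_{bb'}=m^{-1}\sum_i\epsilon_i^2\phi_{bi}\phi_{b'i}.$$

On $\mathcal E$, the diagonal entries are uniformly $1+o(1)$. We have $\mathbb E\phi_{bi}^2\le1/\lambda$, and $|\mathbb E\phi_{bi}\phi_{bi'}|\le1/\{\lambda(n-1)\}$ for $i\ne i'$. Independence of the splits then gives $\mathbb EK_{bb'}^2\le4/n$ for $b\neq b'$. The off-diagonal part of $K$ thus has Frobenius norm $O_P(B/\sqrt n)=o_P(1)$.

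The conditional covariance of $U_j/\sqrt\lambda$ differs from $K$ by a rank-one matrix of norm $O(B\delta^2/\lambda)=O\{B(k+L)/n\}=o(1)$. It is therefore $I+o_P(1)$ in operator norm. On an $\mathcal F$-event of probability tending to one, we can couple $S_j$ with $S$ so that

$$\{1-o(1)\}\sqrt\lambda\,S\le S_j\le\{1+o(1)\}\sqrt\lambda\,S.\tag{A9}$$

*Simultaneous bounds.* By (A2), (A3) and (A9),

$$p\,\mathbb P\{Z_j^2>(1-\eta_1)S_j^2-\eta_1\ell\mid\mathcal F\}\le p\,e^{\eta_1\ell/2-f(1+\eta/2)}\le e^{\eta_1\ell/2-\eta\ell/10}\to0 .$$

With probability tending to one, every $h\notin J_*$ therefore satisfies

$$S_h-|Z_h|\ge\tfrac12\eta_1\sqrt{S_h^2+\ell}.\tag{A10}$$

By (A2), (A9) and Lemma A2(ii), with probability tending to one we also have

$$\max_j|Z_j|\le2\sqrt{\log p},\qquad\max_{l\in J_*}(|Z_l|+S_l)\le(1+\eta/2)\mu_*\sqrt\lambda/t_*.\tag{A11}$$

We work on these events and $\mathcal E$. Their probability bounds are uniform in $\beta$.

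*The path.* Let $J\subsetneq J_*$, and let $l\in R$ attain $M$. By (2) and (A11), $|Z_l|+S_l\le(1-\eta/4)M$. Then (A7) and (A4) give $G(J,l)\ge(\eta M/5)^2$.

For $h\notin J_*$, (A7) and (A10) give $\|y\|_B-\|w-y\|_B\le C\tau M$. Lemma A3 and (A11) give $\|y\|_B=O(M)$. Hence $G(J,h)\le C\tau M^2$, and the wrapper adds a true variable.

*Stopping.* At $J=J_*$ we have $M=0$. By (A7) and (A10), every gain is negative.

*General $\Sigma$.* The bounds (A11) use only marginal laws, and they give $N\le4\mu_*\sqrt\lambda/t_*$. Lemma A4 then handles the path.

For stopping, whiten $\mathbf X_{J_*}$, and replace each spurious column by its standardized population residual on $\mathbf X_{J_*}$. This preserves the relevant column spaces, and hence every $G(J_*,h)$. Each $(\mathbf X_{J_*},X_h)$ now has identity covariance. The stopping argument used only union bounds over $h$, so it applies unchanged. ∎

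### A.5. Proof of Theorem 3.2(b) and (c)

**Lemma A5.** *If $\lambda=O(1)$, $\delta\to0$ and $B<n$, then $\liminf\mathbb P\{G(J_*,h)>0\}>0$ for any $h\notin J_*$.*

*Proof.* Condition on $\mathbf X$ and the splits. Let $\mathbb P_\gamma$ be the law obtained by adding $\gamma X_h$ to $Y$. Under this law, $\hat\gamma_b\sim N(\gamma,1/D_b)$. It is independent of the validation entries of $e_b$, whose means are those of $\gamma x_b$. So (A1) has mean $(\gamma^2-1/D_b)\|x_b\|_{v_b}^2$. Choosing $\gamma^2=2/\min_{b\ge1}D_b$ gives $\mathbb E_\gamma G>0$.

A nonconstant centered Gaussian polynomial $P$ of degree at most two satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$, by hypercontractivity. Cauchy–Schwarz and Hölder's inequality then give

$$\mathbb P(P\ge0)\ge(\mathbb E|P|)^2/(4\mathbb EP^2)\ge1/324 .$$

Thus $\mathbb P_\gamma(G>0)\ge1/324$. Since $G=Q(\epsilon+\gamma x_0)$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives $\mathbb P_0(G>0)\ge324^{-2}e^{-\gamma^2D_0}$. Finally, $\gamma^2D_0\le4\lambda$ with probability tending to one. ∎

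It suffices to prove that every subsequence has a further subsequence along which the failure probability is bounded below. Lemma A5 covers bounded $\lambda$. Two cases remain.

**Case 1: $\lambda/\mu_*^2\to\infty$.** This case arises only in (b). Let $\beta$ have the single nonzero entry $\beta_1=\mu_*/\sqrt n$, and take $J=\emptyset$ and $j=1$. With $\hat\gamma=(\hat\gamma_1,\dots,\hat\gamma_B)$, (A4) gives

$$G(\emptyset,1)\le D_0\|\hat\gamma\|_B\big(2|\hat\gamma_0|-\|\hat\gamma\|_B\big).$$

Both $\beta_1$ and $\hat\gamma_0$ are $o_P(m^{-1/2})$.

Given $\mathbf X$ and the splits, $\|\hat\gamma-\beta_1\mathbf 1\|_B^2$ is a nonnegative quadratic form in $\epsilon$ with mean $B^{-1}\sum_bD_b^{-1}$. By the Jensen and Markov inequalities, this mean is at least $1/(2m)$ with probability at least $1/2$. By the Paley–Zygmund inequality, the form exceeds half its mean with conditional probability at least $1/12$. So $G(\emptyset,1)<0$ with probability at least $1/24-o(1)$.

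**Case 2: $\lambda\to\infty$ and $\lambda=O(\mu_*^2)$.** Now (A7) and (A8) apply. All probabilities below are conditional on $\mathcal F$. We can write $S_j^2=\sum_{i\le B}d_i\xi_i^2$, with $\mathcal F$-measurable $d_i\ge0$ and independent standard normal $\xi_i$. Put

$$\Phi(u)=-\log\mathbb Ee^{-uS_j^2/2}=\tfrac12\sum_{i\le B}\log(1+ud_i).$$

The wrapper overfits or underfits according to whether the following holds:

$$\Phi(1+\eta_1)\le\log p-\eta_1\ell.\tag{A12}$$

*Overfitting.* Suppose (A12) holds. For $h\notin J_*$, consider the event $Z_h^2>(1+\eta_1/2)S_h^2+\eta_1\ell$. It implies $|Z_h|-S_h\ge c_\eta\sqrt{Z_h^2+\ell}$. On $\mathcal E$, (A7) then gives $G(J_*,h)>0$.

By (A2), this event has probability at least

$$c_\eta\exp\{-\Phi(1+\eta_1)-2\eta_1\ell/3\}\ge c_\eta e^{\eta_1\ell/3}/p .$$

There are at least $p/2$ independent such events, so one occurs with probability tending to one.

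This proves (c). Indeed, $\sum_id_i\le\lambda\max_b\hat\sigma_b^2=\lambda\{1+o_P(1)\}$. If $\lambda\le(1-\eta)t_*^2$, Jensen's inequality gives $\Phi(1+\eta_1)\le f(1-\eta/2)$ with probability tending to one. Then (A3) gives (A12).

*Underfitting.* For (b), let $\beta$ have $k$ entries equal to $\mu/\sqrt n$, where $\mu=(1-\eta)\mu_*$. It remains to treat the event that (A12) fails.

For $u_1<u_2$, the formula for $\Phi$ gives

$$\Phi(u_1)\ge\Phi(u_2)-\tfrac B2\log(u_2/u_1),\qquad\Phi(u_1)\ge(u_1/u_2)\Phi(u_2).$$

Take $u_1=(1-\eta_1)^2$ and $u_2=1+\eta_1$. Use the first inequality if $\ell=B$, and the second if $\ell=\log p$. In either case, $\Phi(u_1)\ge\log p-4\eta_1\ell$. By (A2) and Lemma A2(i),

$$\mathbb P\{|Z_j|>(1-\eta_1)S_j\}\le e^{\eta\ell/25}/p\le\mathbb P\{|t_B(0)|>(1-\eta/4)t_*\}.$$

The form $Z_j^2-(1-\eta_1)^2S_j^2$ has at most $B$ negative eigenvalues. Put $\mu'=(1+\eta_1)\mu\le(1-\eta/2)\mu_*$. Lemmas A1 and A2(iii) give

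$$\mathbb P\{|\mu'+Z_j|\le(1-\eta_1)S_j\}\ge\mathbb P\{|t_B(\mu')|\le(1-\eta/4)t_*\}\ge c_\eta/k .$$

By (1), $\mu^2/2\ge\log k+t_*^2/4$, so $\mathbb P(Z_j<-\mu)=o(1/k)$. Each true $j$ therefore satisfies

$$|\mu+Z_j|+\eta_1\mu\le(1-\eta_1)S_j$$

with probability at least $c_\eta/(2k)$. By independence, some true $j$ does so with probability at least $1-e^{-c_\eta/2}$.

For this $j$ we have $|Z_j|\le\mu+S_j$. On $\mathcal E$, (A7) gives $G(J,j)<0$ for every $J\subseteq J_*\setminus j$, so the wrapper cannot reach $J_*$. Averaging over $\mathcal F$ and using $\mathbb P(\mathcal E)\to1$ proves (b). ∎

### A.6. Proofs of the corollaries

*The benchmark.* Draw $J_*$ uniformly among sets of size $k$, with all nonzero coefficients equal to $a/\sqrt n$. The Bayes rule minimizes $\|Y-\mathbf X\beta\|$ over these vectors. Uniformly in $h\ne l$, we have $\|X_h-X_l\|^2=2n\{1+o_P(1)\}$. So exchanging a true $l$ for a spurious $h$ improves the fit if $Z_h-Z_l>a\{1+o_P(1)\}$. The largest such difference is $\mu_\infty\{1+o_P(1)\}$. Thus even the Bayes rule fails when $a=(1-\eta)\mu_\infty$.

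*Corollary 3.1.* Put $x=2\log(p)/B$. Then $t_*^2/(2\log p)=(e^x-1)/x$, which tends to one if and only if $x\to0$. Apply (1), using $k\le p$. ∎

*Corollary 3.2.* Here $t_*^2/\lambda\to2^{2/\kappa}-1$. If $\kappa<2$, apply Theorem 3.2(c).

Suppose $\kappa>2$. Given $\mathcal F$, the variables $T_{j1},\dots,T_{jV}$ are independent, with variances $V\{1+O(\delta)\}$, and $T_{j0}$ is their average. By interlacing, the covariance of $U_j$ has one zero eigenvalue and $V-1$ eigenvalues equal to $V\{1+O(\delta)\}$. Thus (A9) holds with $V-1$ degrees of freedom. That was the only property of MCCV used in Section A.4. The same proof applies with $t_*$ and $\mu_*$ computed from $V-1$, and $\mu_*=O(\sqrt{\log p})$ by (1). ∎

### A.7. Proof of Theorem 3.3

In (a), the hypothesis forces $\lambda\to\infty$. In (b), Lemma A5 does so. Hence $\tau\to0$ and $\Delta\to0$. Constants may now depend on $B$.

In (a), we have $\log p=O(\log\lambda)$ and $r=o(\sqrt\lambda)$. Gaussian maximal bounds given $\mathcal F$ yield $N=O_P\{\sqrt{\lambda\log(2k)}\}$. By Lemma A4, the wrapper reaches $J_*$ with probability tending to one.

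In both parts it remains to study $G(J_*,h)$. As in Section A.4, we may assume that each $(\mathbf X_{J_*},X_h)$ has identity covariance.

Condition on $\mathbf X_{J_*}$, $\epsilon$ and the splits. Then $x=X_h$ is standard Gaussian. Put $\zeta_b=\hat\theta_b-\beta_{J_*}$, which has norm $O_P(\sqrt{k/m})$. Define linear forms in $x$ by

$$W_b=\langle x,e_b\rangle_{s_b}/\sqrt m,\qquad V_b=\sqrt m\,\langle x_b,e_b\rangle/n .$$

The form $W_b$ has norm $1+o_P(1)$. To bound $V_b$, write

$$\langle x_b,e_b\rangle=\langle x,e_b\rangle-\hat\alpha_b^T\mathbf X_{J_*}^Te_b .$$

We have $\|e_b\|=O_P(\sqrt n)$ and $\|\mathbf X_{J_*}^Te_b\|=O_P(n\sqrt{k/m})$. The map $x\mapsto\hat\alpha_b$ has norm $O_P(m^{-1/2})$. So $V_b$ has norm $O_P(\sqrt\Delta)$.

Put $H(x)=2\langle W,V\rangle_B-\|W\|_B^2$. By (A4) and (A6), on $\mathcal E$,

$$G(J_*,h)/\lambda=H(x)+O(\tau)\big(\|W\|_B\|V\|_B+\|W\|_B^2\big).\tag{A13}$$

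**Part (a).** By (A13), a positive gain implies $\|W\|_B\le3\|V\|_B$. Under MCCV, $\mathbb E|s_b\cap s_{b'}|=m/\lambda$ for $b\neq b'$. Also $\|e_b-\epsilon\|_{s_b}=o_P(\sqrt m)$. The conditional covariance of $W$ is therefore $I+o_P(1)$.

Write $V=AW+V'$, with $V'$ conditionally independent of $W$. Then $\|A\|=O_P(\sqrt\Delta)=o_P(1)$, so a positive gain implies $\|W\|_B\le6\|V'\|_B$. Since $W$ has a bounded density on $\mathbb R^B$, this event has conditional probability at most

$$C\,\mathbb E\|V'\|_B^B=O_P(\Delta^{B/2}).$$

A conditional union bound over $h$ proves (a).

**Part (b).** We first construct a vector $x^\circ$, depending only on the conditioned variables. It will satisfy $\|x^\circ\|=O_P(1)$, and $H(x^\circ)\ge c\Delta$ with probability bounded below.

If $m/n\ge k/m$, take $x^\circ=\epsilon/\sqrt n$. Then $x_b=e_b/\sqrt n$, and both $W_b$ and $V_b$ equal $\lambda^{-1/2}\{1+o_P(1)\}$. Hence $H(x^\circ)=\{1+o_P(1)\}/\lambda$, as required.

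If $k/m>m/n$, put $\bar\zeta=B^{-1}\sum_{b\ge1}\zeta_b$ and $u=\bar\zeta/\|\bar\zeta\|$. Let $\Omega=s_1\cup\dots\cup s_B$. Define

$$x^\circ=(\mathbf X_{J_*}u+\|\bar\zeta\|\epsilon)/\sqrt m\ \text{ on }\Omega,\qquad x^\circ=0\ \text{ elsewhere}.$$

Its norm is $O_P(1)$. Training residuals are orthogonal to $\mathbf X_{J_*}$ on $s_b$, so $W_b=\|\bar\zeta\|\{1+o_P(1)\}$.

The $\epsilon$ term of $x^\circ$ has norm $O_P(\sqrt\Delta)$ and contributes $O_P(\Delta)$ to $V_b$. For the other term, $\hat\alpha_b=u/\sqrt m$, and $x_b$ vanishes on $\Omega$. The rows outside $\Omega$ are independent of $u$ and $\zeta_b$, and $|\Omega|=o(n)$. Therefore

$$V_b=n^{-1}\langle\mathbf X_{J_*}u,\ \mathbf X_{J_*}\zeta_b-\epsilon\rangle_{\Omega^c}+O_P(\Delta)=u^T\zeta_b+o_P(\sqrt\Delta).$$

It follows that $H(x^\circ)=\|\bar\zeta\|^2+o_P(\Delta)$.

Let $q_i$ be the fraction of training sets that contain row $i$. Up to an error of norm $o_P(\sqrt\Delta)$, we have $\bar\zeta=m^{-1}\sum_iq_i\epsilon_i\mathbf X_{i,J_*}$. Given $\mathcal F$, this is an isotropic Gaussian vector in $\mathbb R^k$, with coordinate variance at least $\hat\sigma_1^2/(B^2m)$. So $\|\bar\zeta\|^2\ge ck/m$ with probability bounded below. This completes the construction.

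We may now restrict to an event of probability bounded below on which $H(x^\circ)\ge c\Delta$, and on which the norms of $x^\circ$, $W_b$ and $V_b/\sqrt\Delta$ are at most $C$. Let

$$\mathcal A=\{x:\ |W_b(x)|\le\sqrt\Delta,\ |V_b(x)|\le\sqrt\Delta\ \text{ for all }b\}.$$

Šidák's (1967) inequality states that an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Hence $\mathcal A$ has measure at least $c\Delta^{B/2}$. By symmetry of $\mathcal A$, its translate $\mathcal A+C_1x^\circ$ has measure at least $e^{-C_1^2\|x^\circ\|^2/2}c\Delta^{B/2}$.

On this translate, $\|W\|_B$ and $\|V\|_B$ are $O(C_1\sqrt\Delta)$, and $H\ge(cC_1^2-CC_1)\Delta$ for $C_1\ge1$. Fix $C_1$ large. By (A13), on $\mathcal E$ every spurious column in the translate has positive gain.

The $p-k\ge p/2$ spurious columns are conditionally independent. Consequently,

$$\mathbb P(\hat J\ne J_*)\ge c\{1-\exp(-c\,p\Delta^{B/2})\}-o(1).$$

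Consistency therefore forces $p\Delta^{B/2}\to0$. ∎
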